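# Sharp Limits of Invariant-Set Reference Governors for Constrained Consensus on Polynomially Growing References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ong and Hou obtained output consensus of input-constrained linear agents on ramp references with a governor built on the maximal constraint admissible invariant (MCAI) set. This work determines how far that approach extends. The reference model may be any observable system with eigenvalues on the unit circle and bounded steady-state inputs, and $m$ denotes the order of its largest Jordan block. Governors that keep the references in the convex hull of the initial reference trajectories can reach consensus from all admissible initial data if and only if $m\le 2$. For $m\ge3$ they fail on an open set of data, for any agents, network and fixed prediction horizon. The excursion of the reference parameter needed to avoid this failure is found up to constant factors. For ramps, an exact asymptotic formula gives the least settling time of MCAI governors with bounded excursion after a late request. On a vehicle that meets all the assumptions of Ong and Hou, their governor needs more than $10^{16}$ steps for a task that takes 400 steps with the same gain and MCAI set.

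## 1 Introduction

Heterogeneous linear agents can agree on an output trajectory by synchronizing local copies of a reference model $\omega(t+1)=S\omega(t)$ and tracking them (Scardovi and Sepulchre, 2009; Wieland et al., 2011). When inputs are constrained, a governor is placed between each copy and its agent. It changes the applied reference only as far as an invariant set permits (Gilbert and Tan, 1991; Gilbert and Kolmanovsky, 1999; Garone et al., 2017). Ong et al. (2020) developed this design for Lyapunov stable $S$. The predictive controllers of Han et al. (2025, 2026) also require a Lyapunov stable $S$, since their convergence proofs use a quadratic cost that $S$ preserves.

The closest work is Ong and Hou (2020); see also Ong and Hou (2021). References to their algorithm below are to the 2020 version. It handles one unstable model, the Jordan block of order two that generates ramps. The applied reference is written as $S^t\alpha(t)$, and $\alpha(t)$ moves along a line segment towards its target. The admissible steps shrink like $1/t$, and the target is reached because the harmonic series diverges. Higher-order blocks are set aside, and no settling time is stated. It is natural to ask whether a better step rule, a search in all directions or a longer prediction would improve matters.

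This work answers with lower bounds that hold for every controller that keeps the MCAI set reachable within a fixed horizon. They are stated in terms of the *excursion*, the largest distance of $\alpha(t)$ from its target, and are matched by constructions. Throughout, $S$ has its eigenvalues on the unit circle and the steady-state inputs are bounded.

- Changing the coefficient of $t^j$ in a block of order $d$, starting at time $T$, requires an excursion of exact order $T^{\max(0,\,2j-d)}$ (Theorem 1). The ramp is the borderline case $2j=d$.
- For ramps under the control law of Ong and Hou, the least settling time with excursion $o(T)$ is $(e^J+o(1))T$, where $J$ is an explicit integral determined by the MCAI set (Theorem 2).
- Consensus inside the convex hull of the initial reference trajectories is possible from all admissible data exactly when $m\le2$ (Theorem 3).
- Suppose the clock is reset at each request and the input constraint limits the leading coefficient of every block. A request at distance $D$ then needs worst-case excursion $D+O(1)$ for $2\le m\le4$, and of order $D^{m-2}$ for $m\ge5$. For $m=4$, a subquadratic excursion costs time exponential in $D$ (Theorem 4).

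These are limits of a design method. Nonlinear bounded feedback can track suitable trajectories of integrator chains of any length (Teel, 1992). The results resemble the classical fact that saturated linear feedback cannot globally stabilize three or more integrators (Fuller, 1969; Sussmann and Yang, 1991). The obstruction here is different: it covers nonlinear and time-varying laws, and it already occurs for a double integrator. Convex hull conditions have been central to consensus since Moreau (2005). Noroozi (2026) shows that a terminal hull constraint need not give the strict interiority used in such proofs, but does not treat growing references.

Section 2 defines the class of controllers, and Section 3 gives the estimates on Jordan blocks. Section 4 treats one agent, Section 5 the network and Section 6 the reset clock. Examples and conclusions follow in Sections 7 and 8.

The coefficient of $\tau^j$ in a polynomial $p$ is written $[p]_j$. The symbols $c,c_0,c_1,\dots$ are positive constants that do not depend on $t$, $T$ or $D$. The value of $c$ may change from line to line.

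## 2 Preliminaries

### 2.1 Multi-agent System

There are $N\ge2$ agents,
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t),\qquad u_i(t)\in\mathcal U_i. \tag{1}$$
They communicate through row-stochastic matrices $\mathcal P(t)$.

**(A1)** $\mathcal P(t)$ has a positive diagonal, and its non-zero entries are at least some $\bar a>0$. For some $T_c$, the union of the graphs over any $T_c$ consecutive steps is strongly connected.

**(A2)** Each $\mathcal U_i$ is compact and convex, with the origin in its interior.

Under (A1), a product of $(N-1)T_c$ consecutive matrices has all its entries bounded away from zero. Hence the iterates of $z_i(t+1)=\sum_j\mathcal P_{ij}(t)z_j(t)$ converge exponentially to a common limit (Blondel et al., 2005). No lower bound below uses (A1).

### 2.2 Internal Model Principle and Governed Runs

The reference model has state $\omega\in\mathbb R^{n_\omega}$, matrix $S$ and output $Q\omega$. The agent index is dropped when one agent is considered.

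**(A3)** $(S,Q)$ is observable, and every eigenvalue of $S$ has modulus one.

**(A4)** A gain $K$ makes $F=A+BK$ Schur, and $(\Pi,\Gamma)$ solves $A\Pi+B\Gamma=\Pi S$, $C\Pi=Q$.

**(A5)** $\sup_{k\ge0}\|\Gamma S^k\|<\infty$.

Assumption (A5) says that steady-state inputs are bounded. For ramps it is the condition of Ong and Hou that the first column of $\Gamma$ vanishes.

With $\tilde x=x-\Pi\omega$, the internal model control law is
$$u=K\tilde x+\Gamma\omega. \tag{2}$$
Its MCAI set and the set of admissible references are
$$\mathcal O_\infty=\{(x,\omega):KF^k\tilde x+\Gamma S^k\omega\in\mathcal U\ \ \forall k\ge0\},\qquad W=\{\omega:\Gamma S^k\omega\in\mathcal U\ \ \forall k\ge0\}.$$
The set $W$ is a convex neighbourhood of the origin with $SW\subseteq W$. Fix $\epsilon\in(0,1)$ and let $W_\epsilon=(1-\epsilon)W$.

For a horizon $H\ge0$, let $\mathcal O^H$ be the set of pairs $(x,\omega)$ for which $H$ inputs in $\mathcal U$ can bring $x$ to some $x_H$ with $(x_H,S^H\omega)\in\mathcal O_\infty$. Then $\mathcal O^0=\mathcal O_\infty$, and invariance gives $\mathcal O^H\subseteq\mathcal O^{H+1}$.

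A **governed run** is a sequence $(x(t),u(t),\omega(t))_{t\ge T}$ that satisfies (1) and has $(x(t),\omega(t))\in\mathcal O^H$ for all $t$. Nothing is assumed about how it is computed. A run is **basic** if it stays in $\mathcal O_\infty$ and uses (2). Basic runs are governed for every $H$. Reference and command governors produce basic runs. Predictive controllers with an artificial reference and a terminal set inside $\mathcal O_\infty$ produce governed runs. From now on $H$ is fixed but arbitrary.

The **parameter** and the **jump** of a run are
$$\alpha(t)=S^{-t}\omega(t),\qquad v(t)=\omega(t)-S\omega(t-1)=S^t\big(\alpha(t)-\alpha(t-1)\big).$$
Let $\tilde u=u-K\tilde x-\Gamma\omega$, which is zero on basic runs. By (A4),
$$\tilde x(t)=F\tilde x(t-1)+B\tilde u(t-1)-\Pi v(t). \tag{3}$$

## 3 Structure of $S$

The real Jordan form splits $\mathbb R^{n_\omega}$ into blocks. A block of order $d$ with eigenvalue $\lambda$ is identified with the polynomials of degree less than $d$, on which
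$$(Sp)(\tau)=\lambda p(\tau+1),\qquad [S^tp]_l=\lambda^tp^{(l)}(t)/l!. \tag{4}$$
The coefficients are real if $\lambda=\pm1$. Otherwise they are complex, and one block represents a conjugate pair. The number $[p]_{d-1}$ is called the *leading coefficient* of the block, even when it is zero. The norm $\|\omega\|$ is the largest modulus of a coefficient in any block, and $m$ is the largest block order.

**Lemma 1.** *Suppose (A3) and (A5) hold. (i) The sequence $\Gamma S^k\omega$ depends only on the leading coefficients of $\omega$. (ii) If it tends to zero, it is identically zero.*

**Proof:** Write $\Gamma S^k\omega=\sum_\lambda\lambda^kf_\lambda(k)$, where $\lambda$ runs over the distinct eigenvalues and the $f_\lambda$ are vector polynomials. For constant vectors $f_\lambda$, the long-run mean of $\|\sum_\lambda\lambda^kf_\lambda\|_2^2$ is $\sum_\lambda\|f_\lambda\|_2^2$. Applied to the terms of highest degree in $k$, this shows that (A5) forces every $f_\lambda$ to be constant. The same identity then gives (ii).

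With $\psi(z)=\prod_\lambda(z-\lambda)$, it follows that $\Gamma S^k\psi(S)=0$. By (4), the range of $\psi(S)$ consists of the vectors whose leading coefficients vanish. This proves (i). $\square$

The next lemma is the source of the lower bounds. A bound on the parameter restricts a polynomial near $\tau=0$, while a bound on the jumps restricts its increments near $\tau=t$. Together they nearly freeze the coefficients of index above $d/2$.

**Lemma 2.** *Let $a(t)$, $t\ge T\ge1$, lie in a block of order $d$. Suppose that $\|a(t)\|\le M$ for $t\ge T$ and that $\|S^t(a(t)-a(t-1))\|\le b$ for $t>T$. Let $1\le\kappa\le j\le d-1$ and $T_1\ge T$. Then, with $c$ depending only on $d$,*
$$\big|[a(T_1)-a(T)]_j\big|\le c\Big(MT^{\kappa-1-j}+b\sum_{t=T+1}^{T_1}t^{\,d-\kappa-1-j}\Big), \tag{5}$$
$$\big|[a(t)]_j\big|\le c\big(M/t+t^{\,d-1-2j}\|S^ta(t)\|\big). \tag{6}$$
*If $2j>d$, then also*
$$\big|[a(T_1)-a(T)]_j\big|\le c\big(MT^{\,d-2j}+b/T\big). \tag{7}$$

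**Proof:** By two-point Hermite interpolation, a polynomial of degree less than $d$ is a linear function of its first $\kappa$ Taylor coefficients at $0$ and its first $d-\kappa$ Taylor coefficients at $1$. Apply this to $\theta\mapsto p(t\theta)$. There are numbers $\gamma_i,\delta_l$, independent of $p$ and $t$, such that
$$[p]_j=\sum_{i<\kappa}\gamma_i\,t^{i-j}[p]_i+\sum_{l<d-\kappa}\delta_l\,t^{l-j}\,\frac{p^{(l)}(t)}{l!}. \tag{8}$$
Taking $p=a(t)$ and $\kappa=j$ gives (6), in view of (4).

Now take $p=a(t)-a(t-1)$ and sum (8) over $T<t\le T_1$. For $i<\kappa$, the weights $t^{i-j}$ are positive and decreasing, and the partial sums of $[a(t)-a(t-1)]_i$ have modulus at most $2M$. Summation by parts bounds the weighted sum by $2MT^{i-j}\le 2MT^{\kappa-1-j}$. The second sum in (8) is at most $cb\,t^{d-\kappa-1-j}$ for each $t$. This proves (5).

If $2j>d$, the choice $\kappa=d-j+1$ is allowed. Then (7) follows from $\sum_{t>T}t^{-2}\le1/T$. $\square$

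The matching constructions use increments that vanish to high order at both $0$ and $t$.

**Lemma 3.** *In a block of order $d$, let $0\le\kappa\le i\le d-1$ and $T\ge d$. Every monomial $\gamma\tau^i$ can be written as $\sum_{t=T+1}^{2T}q_t$, where*
$$\|S^tq_t\|\le c|\gamma|T^{\,i+\kappa-d},\qquad \sum_t\|q_t\|\le c|\gamma|T^{\,i-\kappa},\qquad \sum_t\big|[q_t]_{d-1}\big|\le c|\gamma|T^{\,i+1-d},$$
*and $c$ depends only on $d$.*

**Proof:** Let $\phi_s(\theta)=\theta^\kappa(\theta-s)^{d-1-\kappa}$, viewed as a coefficient vector in the span of $\theta^\kappa,\dots,\theta^{d-1}$. A non-zero linear functional applied to $\phi_s$ gives a non-zero polynomial in $s$ of degree less than $d-\kappa$. So any $d-\kappa$ distinct values of $s$ give a basis.

The Gram matrices
$$G_T=\frac1T\sum_{t=T+1}^{2T}\phi_{t/T}\phi_{t/T}^\top$$
are therefore positive definite, and so is their limit $\int_1^2\phi_s\phi_s^\top ds$. Hence $G_T^{-1}$ is bounded uniformly in $T$. If $g$ is the coefficient vector of $\theta^i$, the weights $w_t=\phi_{t/T}^\top G_T^{-1}g$ satisfy $|w_t|\le c$ and $T^{-1}\sum_tw_t\phi_{t/T}(\theta)=\theta^i$.

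Put $q_t(\tau)=\gamma T^{i-1}w_t\,\phi_{t/T}(\tau/T)$. These polynomials sum to $\gamma\tau^i$. The coefficient $[q_t]_j$ is zero for $j<\kappa$ and has modulus at most $c|\gamma|T^{i-1-j}$ otherwise. The derivative $q_t^{(l)}(t)$ is zero for $l<d-1-\kappa$ and has modulus at most $c|\gamma|T^{i-1-l}$ otherwise. The three bounds follow. $\square$

## 4 Main Results

This section concerns one agent.

### 4.1 Jumps allowed by the MCAI set

The set $\mathcal O_\infty$ is unbounded when $m\ge2$. Even so, it limits how far the reference can move in one step.

**Lemma 4.** *Suppose (A2)–(A5) hold.*

*(i) There is a constant $b$ such that $\|v(t)\|\le b$ on every governed run.*

*(ii) For any two governed runs, possibly of different agents, there is a constant $c$, depending on the runs, such that*
$$\|\omega_1(t)-\omega_2(t)\|\le c\Big(1+\max_{0\le k<n_\omega}\|y_1(t+k)-y_2(t+k)\|\Big).$$

*(iii) There is an $\eta>0$ with the following property. Suppose $\|\tilde x(T)\|\le\eta$, all jumps have norm at most $\eta$, and the leading coefficients of each $\alpha(t)$ are within $\eta$ of those of some point of $W_\epsilon$. Then (2) produces a basic run.*

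**Proof:** (i) The expression
$$|(x,\omega)|_*=\sup_{k\ge0}\|KF^k(x-\Pi\omega)+\Gamma S^k\omega\|$$
is a finite seminorm, and it is bounded on $\mathcal O_\infty$. As $\mathcal U$ is bounded, $|(A^Hx,S^H\omega)|_*$ is bounded on $\mathcal O^H$. Use this at time $t$ with horizon $H$, and at time $t-1$ with horizon $H+1$. The two arguments differ by $(A^HBu(t-1),S^Hv(t))$. Hence $|(0,S^Hv(t))|_*\le c$.

Since $S$ is invertible, it remains to show that $\omega\mapsto|(0,\omega)|_*$ is a norm. If $|(0,\omega)|_*=0$, the closed loop (2) started at $(0,\omega)$ has zero input, so its state stays at zero. Then $QS^k\omega=-C\tilde x(k)\to0$. Observability gives $S^k\omega\to0$, and the spectrum of $S$ forces $\omega=0$.

(ii) By (i), $(x(t+H),\omega(t+H))$ differs from $(A^Hx(t),S^H\omega(t))$ by a bounded vector. So $|(x(t),\omega(t))|_*$ is bounded along the run, and hence so is $\tilde u$. By (3), $y-Q\omega=C\tilde x$ is bounded. It follows that $QS^k(\omega_1(t)-\omega_2(t))$ differs from $y_1(t+k)-y_2(t+k)$ by a bounded amount for $k<n_\omega$. Observability gives the claim.

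(iii) This is the usual small-step argument for governors. By (3), $\|KF^k\tilde x(t)\|\le c\eta$ for all $k$ and $t$. By Lemma 1 and (A5), $\Gamma S^{k+t}\alpha(t)$ is within $c\eta$ of $(1-\epsilon)\mathcal U$. For small $\eta$, the sum lies in $\mathcal U$. $\square$

### 4.2 The Reference Governor

Let $\beta,\beta^*\in W_\epsilon$. A **transfer from $\beta$ to $\beta^*$ at time $T$** is a governed run that starts at $(x(T),\omega(T))=(\Pi S^T\beta,S^T\beta)$ and keeps $y(t)-QS^t\beta^*$ bounded. Thus the agent has followed one reference exactly and is asked to follow another, at least to within a bounded error.

The **excursion** of a transfer is $\sup_{t\ge T}\|\alpha(t)-\beta^*\|$, and $M(T,\beta,\beta^*)$ is its infimum over all transfers. The **settling time** $t_f$ is the first time from which $\alpha(t)=\beta^*$, and is infinite if there is none.

**Theorem 1.** *Suppose (A2)–(A5) hold, and fix distinct $\beta,\beta^*\in W_\epsilon$. For each block in which $\beta-\beta^*$ is non-zero, form $2j-d$, where $j$ is its degree there and $d$ is the order of the block. Let $\nu$ be the maximum of these numbers and zero. Then, for all large $T$,*
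$$c_1T^\nu\le M(T,\beta,\beta^*)\le c_2T^\nu.$$
*The upper bound is attained by a basic run with $t_f\le c_2T$. The largest possible value of $\nu$ is $\max(0,m-2)$.*

**Proof:** *Lower bound.* If $\nu=0$, use $M\ge\|\beta-\beta^*\|$. Otherwise choose a block with $2j-d=\nu$. Take a transfer of finite excursion $M$, and let $a(t)$ be the component of $\alpha(t)-\beta^*$ in that block.

Exact tracking of $S^t\beta^*$ is itself a basic run, so $S^ta(t)$ is bounded by Lemma 4(ii). By (6), $[a(t)]_j\to0$. Letting $T_1\to\infty$ in (7) gives
$$0<\big|[a(T)]_j\big|\le c\,(MT^{-\nu}+b/T).$$
The number $[a(T)]_j$ is a coefficient of $\beta-\beta^*$ and does not depend on $T$. The lower bound follows.

*Upper bound.* Let $T\ge m$ and $g=\beta^*-\beta$. Add $g/n$ to the parameter in each of the windows $(2^sT,2^{s+1}T]$, $s=0,\dots,n-1$. Do so by applying Lemma 3 to every monomial of $g/n$, with $\kappa=\min(i,d-i)$. The three exponents in that lemma are then at most $0$, $\nu$ and $0$.

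All jumps are therefore at most $c\|g\|/n$. The leading coefficients stay within $c\|g\|/n$ of those of a point of the segment $[\beta,\beta^*]\subseteq W_\epsilon$. Take $n=\lceil c_0\|g\|\rceil$ with $c_0$ large. Lemma 4(iii) gives a basic transfer with
$$\text{excursion}\le\|g\|+c\,(2^nT)^\nu,\qquad t_f\le2^nT, \tag{9}$$
where $c$ and $c_0$ do not depend on $\beta$ or $\beta^*$.

The last assertion holds because $j\le d-1$ and $W_\epsilon$ has interior points. $\square$

**Remark 1.** A governor that moves $\alpha$ along the segment has excursion $\|\beta-\beta^*\|$, whatever its step rule. A governor that never increases a fixed norm of $\alpha-\beta^*$ has excursion at most $c\|\beta-\beta^*\|$. So does a predictive controller whose cost is non-increasing, dominates a multiple of $\|\alpha-\beta^*\|^2$ and starts below a multiple of $\|\beta-\beta^*\|^2$. If $\nu>0$, all of these have unbounded tracking error after a sufficiently late request.

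For ramps $\nu=0$, and the question becomes one of time. After rescaling, the model of Ong and Hou is a single block with $d=2$ and $\lambda=1$. Let $e_0$ and $e_1$ be the polynomials $1$ and $\tau$, so that $[\alpha]_1$ is the slope of the ramp. Define
$$\zeta=-(I-F)^{-1}\Pi e_0,\qquad \sigma(V)=\max\{s\ge0:\ V\Gamma e_1+sKF^k\zeta\in\mathcal U\ \ \forall k\ge0\}.$$
By (3), repeating the jump $se_0$ drives $\tilde x$ to $s\zeta$. Thus $\sigma(V)$ is the largest steady forward shift per step that $\mathcal O_\infty$ allows for a ramp of slope $V$.

**Theorem 2.** *Suppose (A2)–(A5) hold and $S$ is a single block with $d=2$, $\lambda=1$. Let $\beta,\beta^*\in W_\epsilon$ have slopes $V_0<V_1$. Let $M_T\ge\|\beta-\beta^*\|$ satisfy $M_T=o(T)$. Let $t^*(T)$ be the least settling time among basic transfers at time $T$ with excursion at most $M_T$. Then*
$$\lim_{T\to\infty}\frac{t^*(T)}{T}=e^J,\qquad J=\int_{V_0}^{V_1}\frac{dV}{\sigma(V)}.$$
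*The limit is unchanged if $\alpha(t)$ is confined to the segment $[\beta,\beta^*]$.*

The proof is given in the Appendix. The theorem shows that the exponential time suggested by the harmonic series is unavoidable in this class. Leaving the segment by $o(T)$ gains nothing asymptotically.

## 5 The Multi-agent case

Let $\mathcal W=\bigcap_iW^i_\epsilon$. Initial data are **admissible** if $(x_i(0),\omega_i(0))\in\mathcal O^i_\infty$ and $\omega_i(0)\in\mathcal W$ for all $i$. For $\Lambda\ge1$, let $\mathcal C_\Lambda$ be the convex hull of $\omega_1(0),\dots,\omega_N(0)$, dilated by $\Lambda$ about their mean.

The condition $\alpha_i(t)\in\mathcal C_1$ says that $\omega_i(t)$ lies in the convex hull of the free trajectories $S^t\omega_j(0)$. It does not depend on the coordinates, the norm or the origin of time. The algorithm of Ong and Hou satisfies it on admissible data, for any $S$ considered here. Indeed, its initial optimization returns $\omega_i(0)$, its projections are inactive, and all its other steps are convex combinations.

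For the positive result, consider the distributed law
$$r_i(t+1)=S\sum_j\mathcal P_{ij}(t)r_j(t),\qquad r_i(0)=\omega_i(0), \tag{10}$$
$$\omega_i(t)=S\omega_i(t-1)+\mu_i(t)\big(r_i(t)-S\omega_i(t-1)\big), \tag{11}$$
with input (2). Let $\eta_i$ be given by Lemma 4(iii). Set $\mu_i(t)=0$ up to and including the first time at which $\|\tilde x_i(t)\|\le\eta_i$. Afterwards, let $\mu_i(t)$ be the largest number in $[0,1]$ for which $\|v_i(t)\|\le\eta_i$.

**Theorem 3.** *Suppose (A2)–(A5) hold for every agent.*

*(i) Let $m\le2$ and let (A1) hold. From all admissible data, (10)–(11) produces basic runs with $\alpha_i(t)\in\mathcal C_1$ and $y_i(t)-y_j(t)\to0$ for all $i,j$.*

*(ii) Let $m\ge3$. For every $H$ and $\Lambda$ there is a non-empty open set of admissible data from which any governed runs with $\alpha_i(t)\in\mathcal C_\Lambda$ for all $i,t$ satisfy*
$$\limsup_{t\to\infty}\ t^{1-m}\,\|y_1(t)-y_2(t)\|>0.$$

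**Proof:** (i) This extends the harmonic series argument of Ong and Hou. By (A1), the points $z_i(t)=S^{-t}r_i(t)$ stay in $\mathcal C_1$ and converge exponentially to a common $\bar z$. By (11), $\alpha_i(t)$ is a convex combination of $\alpha_i(t-1)$ and $z_i(t)$. So it lies in $\mathcal C_1\subseteq\mathcal W$. The waiting period is finite because $F_i$ is Schur. The run is basic during that period by invariance, and afterwards by Lemma 4(iii).

As $m\le2$, $\|S^t\|\le1+t$. After the waiting period, each step either reaches $z_i(t)$ or moves $\alpha_i$ towards it by at least $\eta_i/(1+t)$. Hence $\delta(t)=\|\alpha_i(t)-z_i(t)\|$ obeys
$$\delta(t)\le\max\Big\{0,\ \delta(t-1)+\|z_i(t)-z_i(t-1)\|-\frac{\eta_i}{1+t}\Big\}.$$
The increment of $z_i$ is eventually below $\eta_i/(2+2t)$, and the harmonic series diverges. So $\delta(t)=0$ for all large $t$. Then $v_i(t)\to0$, and (3) gives $\tilde x_i(t)\to0$. Thus $y_i(t)-QS^t\bar z\to0$.

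(ii) Fix a block of order $m$. Consider points $\beta_1,\dots,\beta_N$ in the interior of $\mathcal W$ with $\|\beta_i\|<1$ and, in that block, $|[\beta_1-\beta_2]_{m-1}|>\gamma$. For small $\gamma>0$ they form a non-empty open set. For an integer $T$, take
$$\omega_i(0)=S^T\beta_i,\qquad\|x_i(0)-\Pi_i\omega_i(0)\|<\eta_i.$$
These data form an open set, and they are admissible by Lemma 4(iii).

For $t\ge T$, let $a(t)$ be the component in that block of $S^{-t}\big(\omega_1(t-T)-\omega_2(t-T)\big)$. The set $S^{-T}\mathcal C_\Lambda$ has diameter at most $2\Lambda$. So Lemma 2 applies with $M=2\Lambda$ and $b=b_1+b_2$, where $b_i$ is the jump bound of agent $i$.

Take $j=m-1$, for which $2j>m$. Choose $T$ so large that the right side of (7) is below $\gamma/2$. Then $|[a(t)]_{m-1}|\ge\gamma/2$ for all $t\ge T$. By (6), $\|S^ta(t)\|\ge c\,t^{m-1}$ for large $t$. Lemma 4(ii) transfers this growth to the outputs. $\square$

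**Remark 2.** Part (ii) holds for identical agents on a complete graph, and for centralized or non-causal controllers. The generators (10) still synchronize when $m\ge3$. It is the applied references that cannot follow them.

## 6 Resetting the Clock

A governor based on a norm might avoid Theorem 1 by setting $t=0$ whenever a request arrives. This section measures what that achieves. Let
$$M_0(D)=\sup\{M(0,\beta,\beta^*):\ \beta,\beta^*\in W_\epsilon,\ \|\beta-\beta^*\|\le D\}.$$
One more assumption is needed.

**(A6)** If $\Gamma S^k\omega=0$ for all $k\ge0$, then all leading coefficients of $\omega$ vanish.

For ramps this means $\Gamma\ne0$, which follows from assumption (A9) of Ong and Hou.

**Theorem 4.** *Suppose (A2)–(A6) hold. For all large $D$:*

*(i) If $2\le m\le4$, then $D\le M_0(D)\le D+c_2$.*

*(ii) If $m\ge5$, then $c_1D^{m-2}\le M_0(D)\le c_2D^{m-2}$.*

*(iii) If $m=4$, there is a pair in $W_\epsilon$ at distance $D$ for which every transfer at time $0$ has excursion at least $c_1D^2$ or settling time at least $e^{c_1D}$. Conversely, every pair in $W_\epsilon$ at distance at most $D$ has a basic transfer with excursion at most $D+c_2$ and $t_f\le e^{c_2D}$. It has another with excursion at most $c_2D^2$ and $t_f\le c_2D$.*

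**Proof:** On $\mathcal O^H$ and on $W$, one has $\limsup_k\|\Gamma S^k\omega\|\le\max_{u\in\mathcal U}\|u\|$. By Lemma 1 and (A6), the left side is a norm on the leading coefficients. These coefficients are therefore bounded by a constant, both on $W$ and along all governed runs.

*Upper bounds.* Let $\bar\beta$ be $\beta$ with its leading coefficients replaced by those of $\beta^*$. Then $\bar\beta\in W_\epsilon$, $\|\bar\beta-\beta\|\le c$ and $\|\bar\beta-\beta^*\|\le D$. Wait until time $m$ and use (9) to reach $\bar\beta$. This takes bounded time and keeps $\alpha$ within a constant of $\bar\beta$. The remaining difference has degree at most $d-2$ in every block of order $d$. There are two ways to remove it.

If $m\le4$, this difference has $\nu=0$. A second use of (9) gives excursion at most $D+c$ and $t_f\le e^{cD}$.

For any $m\ge3$, one may instead wait until $T=\lceil c_3D\rceil$ and apply Lemma 3 in a single window, with $\kappa=\min(i,1)$. The jumps and the changes in the leading coefficients are at most $cD/T$, which is below $\eta$ for large $c_3$. The excursion is at most $D+cDT^{m-3}\le cD^{m-2}$, and $t_f\le2T$.

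In both cases Lemma 4(iii) applies to the whole concatenated sequence.

*Lower bounds.* Take $\beta^*=0$ and $\beta=D\tau^j$, with $j=m-2$, in a block of order $m$. By Lemma 1, $\beta\in W_\epsilon$. Every transfer has excursion $M\ge D$, which completes (i).

Let $m\ge4$ and $M<\infty$, and work in that block. By (4),
$$[S^tp]_j=\lambda^t\big([p]_j+(m-1)t[p]_{m-1}\big).$$
The jumps and leading coefficients are bounded. So $|[\omega(t)]_j|\ge D-ct$, and then $|[\alpha(t)]_j|\ge D-ct$ with a larger $c$. Hence $|[\alpha(T)]_j|\ge D/2$ at $T=\lfloor c_4D\rfloor$, for a small $c_4\le1$. From (5) with $\kappa=2$,
$$D/2\le\big|[\alpha(T_1)]_j\big|+c\big(MD^{3-m}+\ln T_1\big)\qquad\text{for all }T_1\ge T. \tag{12}$$

If $m=4$ and $t_f<\infty$, put $T_1=t_f$. Then $D/2\le c(M/D+\ln t_f)$, which proves (iii).

If $m\ge5$, then $2j>m$, and $[\alpha(t)]_j\to0$ as in the proof of Theorem 1. Put $T_1=\lceil M\rceil$. Applying (7) from time $T_1$ onwards gives $|[\alpha(T_1)]_j|\le c(MT_1^{4-m}+1)\le c$. So (12) becomes
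$$D/2\le c\,(1+MD^{3-m}+\ln M).$$
Either $M\ge D^{m-2}$, or $\ln M=O(\ln D)$ and this inequality gives $M\ge c_1D^{m-2}$. This proves (ii). $\square$

Under (A6), the governors of Remark 1 thus fail for $m\ge5$ even with a reset clock. For $m=4$ they need exponential time in the worst case.

## 7 Numerical Examples

Both examples use a vehicle with drag $\rho$ and $|u|\le1$:
$$A=\begin{bmatrix}1&1\\0&1-\rho\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=[1\ \ 0],\quad K=[-1\ \ \ \rho-2].$$
Here $F^2=0$ and $KF=(1-\rho)[1\ \ 1]$. Let $\epsilon\le1/2$. By (3), the constraint $k=1$ of $\mathcal O_\infty$ implies that every basic run satisfies
$$(1-\rho)\,[1\ \ 1]\,\Pi v(t)\le1+\Gamma\omega(t). \tag{13}$$
All figures below come from closed-form expressions.

**A ramp.** Let $\rho=0.01$ and $Qp=p(0)$. Then $\Pi=I$, $\Gamma=[0\ \ \rho]$, and the top speed is 100. The agent meets all the assumptions of Ong and Hou. It is asked to follow $50t$.

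One finds $\zeta=(-2,1)^\top$ and $\sigma(V)=\min\{100-V,\ (100+V)/99\}$. For $V_0=0$ and $V_1=50$, Theorem 2 gives
$$t^*(T)/T\to1.5^{99}\approx2.7\times10^{17}.$$

The algorithm of Ong and Hou is nearly as slow when started at $t=0$ from $x(0)=0$. Write $\alpha(t)=(P(t),V(t))$. Feasibility at $t=0$ requires $|P+2V|\le1$ and $|0.99P+0.98V|\le1$. Hence $|V(0)|\le2$ and $|P(0)|\le3$. The parameter then moves along the segment to $(0,50)$, so its increments satisfy $|\Delta P|\le\Delta V$. Therefore
$$[1\ \ 1]\,v(t)=\Delta P+(t+1)\Delta V\ge t\,\Delta V.$$
With $z=1+\rho V$, (13) gives $z(t-1)\ge\big(1-\tfrac1{99t}\big)z(t)$. For $t\ge2$ the factor is at least $(1-1/t)^{1/99}$. So $z(t)\le1.02\cdot\frac{99}{98}\,t^{1/99}$ for $t\ge1$. Settling requires $z=1.5$, whence
$$t_f\ge\Big(\frac{1.5\cdot98}{1.02\cdot99}\Big)^{99}>10^{16}.$$

Neither the vehicle nor the MCAI set forces this delay. From rest, every input sequence in $[-1,1]$ is a basic run with $\omega(t)=S^{-1}x(t+1)$. Indeed, this choice gives $F\tilde x=0$, $K\tilde x+\Gamma\omega=u$ and $|\Gamma\omega|\le1$.

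Let $\xi=0.99^{200}$, and let $u_a\approx0.777$ and $u_b\approx0.473$ solve
$$u_a+u_b=\tfrac54,\qquad \xi u_a+u_b=\tfrac1{2(1-\xi)}.$$
Apply $u_a$ for 200 steps, then $u_b$ for 200 steps, and $u=1/2$ afterwards. This gives $x(400)=(20000,50)^\top$, so $y(t)=50t$ for all $t\ge400$.

**A parabola.** Let $\rho=0$, and let $S$ be one block with $d=3$ and $\lambda=1$. Then $Qp=p(0)$, $\Pi p=(p(0),\,p(1)-p(0))^\top$ and $\Gamma p=2[p]_2$. The agent rests at the origin until $T\ge1$. It is then asked to follow $t(t-1)/4$, which needs only $u=1/2$.

A segment governor has $\alpha(t)=a(t)\,\tau(\tau-1)/2$ with $a(T)=0$. With $z=1+a$, (13) reads
$$z(t)\le\frac{t(t+1)}{(t-1)(t+2)}\,z(t-1).$$
The product telescopes and gives $a(t)<2/T$ for all $t$. If $T\ge5$, the applied reference never reaches acceleration $0.4$, and the tracking error grows quadratically.

## 8 Conclusions

For reference models with eigenvalues on the unit circle and bounded steady-state inputs, order two is the exact limit of invariant-set consensus that preserves the convex hull. Above that order, the reference parameter must make excursions whose growth rates are given by Theorems 1 and 4. For ramps, basic runs with small excursion pay the exponential factor of Theorem 2.

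The bounds do not exclude governors that allow large excursions, and the constructions show that these can succeed with the same gain and MCAI set. Horizons that grow with time are not covered, and the exact constant in Theorem 2 is proved only for basic runs.

## 9 Appendix

**Proof of Theorem 2.** The interval $\mathcal I=\{V:V\Gamma e_1\in(1-\epsilon/2)\mathcal U\}$ contains $[V_0,V_1]$ in its interior. On $\mathcal I$, the function $\sigma$ is positive, and it is concave because $\mathcal U$ is convex.

It is also finite. Otherwise $KF^k\zeta=0$ for all $k$, and so $KF^k\Pi e_0=0$ for all $k$. Since $\Gamma S^ke_0=0$, this would give $|(0,e_0)|_*=0$, contrary to the proof of Lemma 4(i). Hence $\sigma$ is continuous and positive near $[V_0,V_1]$.

Define $\Phi(V)=\int_{V_0}^Vdw/\sigma(w)$ on $[V_0,V_1]$, and extend it by $0$ on the left and by $J$ on the right. Write $V(t)=[\alpha(t)]_1$. With $\Delta$ denoting the backward difference,
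$$v(t)=\big(\Delta[\alpha(t)]_0+t\,\Delta V(t)\big)e_0+\Delta V(t)\,e_1. \tag{14}$$
Below, $o(1)$ refers to $T\to\infty$. It is uniform in $t\ge T$, in $k$ and in the run.

*Lower bound.* Choose integers $\ell=\ell_T$ with $M_T=o(\ell)$ and $\ell=o(T)$; in particular $\ell\to\infty$. Take a basic transfer with excursion at most $M_T$ and finite $t_f$. By (3) and Lemma 4(i), $\tilde x$ is bounded by a constant independent of the run.

Consider a window $(t,t+\ell]$. By (5) with $j=\kappa=1$,
$$|V(n)-V(t)|\le c\,\ell/t=o(1)\qquad(t\le n\le t+\ell).$$
Put $s=t\,(V(t+\ell)-V(t))/\ell$. The increments of $[\alpha]_0$ over the window sum to $O(M_T)$. Also
$$\sum_{n=t+1}^{t+\ell}(n-t)\Delta V(n)=\sum_{n=t}^{t+\ell-1}\big(V(t+\ell)-V(n)\big)=O(\ell^2/t).$$
By (14), the mean of $v$ over the window is therefore $se_0+o(1)$. Averaging (3) shows that the mean of $\tilde x$ is $s\zeta+o(1)$. Averaging the constraints that define $\mathcal O_\infty$ now gives
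$$V(t)\Gamma e_1+sKF^k\zeta\in(1+\delta)\,\mathcal U\quad\text{for all }k,\qquad 0<\delta=o(1). \tag{15}$$

Suppose $\Phi(V(t+\ell))>\Phi(V(t))$. Then $s>0$, and $V(t)$ is within $o(1)$ of $[V_0,V_1]$, so it lies in $\mathcal I$ for large $T$. Combine (15), with weight $\theta=\epsilon/(\epsilon+2\delta)$, and $V(t)\Gamma e_1\in(1-\epsilon/2)\mathcal U$, with weight $1-\theta$. The result is $V(t)\Gamma e_1+\theta sKF^k\zeta\in\mathcal U$ for all $k$. Hence $s\le(1+o(1))\sigma(V(t))$. By uniform continuity of $\sigma$,
$$\Phi(V(t+\ell))-\Phi(V(t))\le(1+o(1))\frac{s\,\ell}{t\,\sigma(V(t))}\le(1+o(1))\ln\frac{t+\ell}{t}.$$
The last bound is trivial when $\Phi$ does not increase. Summing over consecutive windows until $t_f$ is passed gives $J\le(1+o(1))\ln\big((t_f+\ell)/T\big)$. Thus $\liminf t^*(T)/T\ge e^J$.

*Upper bound.* Fix $\theta\in(0,1)$. Choose a $C^1$ function $\chi$ with $0\le\dot\chi\le\theta$ that equals $0$ on $(-\infty,0]$ and $J$ on $[J/\theta^2,\infty)$. Let $Y=\Phi^{-1}\circ\chi$, with values in $[V_0,V_1]$. Then $\dot Y=\dot\chi\,\sigma(Y)$ is continuous and has compact support.

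Let $\alpha(t)$ be the point of $[\beta,\beta^*]$ with slope $V(t)=Y(\ln(t/T))$, and apply (2). Put $s(t)=\dot Y(\ln(t/T))$. By (14), $v(t)=s(t)e_0+o(1)$. Moreover $s(T)=0$ and $\Delta s(t)=o(1)$. By (3), the difference $\tilde x(t)-s(t)\zeta$ starts at zero and obeys a recursion with matrix $F$ and forcing $o(1)$. So $\tilde x(t)=s(t)\zeta+o(1)$.

Since $0\le s(t)\le\theta\sigma(V(t))$ and $V(t)\Gamma e_1\in(1-\epsilon)\mathcal U$, convexity gives
$$V(t)\Gamma e_1+s(t)KF^k\zeta\in\big(1-(1-\theta)\epsilon\big)\,\mathcal U\quad\text{for all }k.$$
For large $T$ this margin absorbs the $o(1)$ error, so the run is basic. It stays on the segment and settles by time $\lceil Te^{J/\theta^2}\rceil$. Letting $\theta\to1$ completes the proof. $\square$
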